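# Sharp Error Bounds for Dequantized Compressive Sensing: Quantization Constraints Do Not Remove the Least-Squares Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wright recover an $S$-sparse signal in $\mathbb R^N$ from $M$ quantized and saturated Gaussian measurements by a LASSO that is constrained to reproduce every recorded bit. They conclude that the error vanishes once $M\gg S\log N$. We prove that, with their regularization parameter, the error has exact order $\Delta\log(1+N\log N/M)/\log N$, where $\Delta$ is the quantization interval. It therefore vanishes if and only if $M\ge N^{1-o(1)}$. This holds for all but finitely many values of the signal norm, and for every value if the quantizer is dithered. More generally, we give matching upper and lower bounds as functions of the regularization parameter, and we find the asymptotic constants. The lower bound extends to every symmetric smooth convex loss that is not constant on the quantization cells. With much stronger regularization the error falls to order $\Delta S\log(N/S)/M$, and the formulation can do no better.

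## 1 Introduction

A $B$-bit uniform quantizer $Q$ with interval $\Delta$ and saturation level $G=2^{B-1}\Delta$ replaces a real number by the nearest of $\pm\Delta/2,\pm3\Delta/2,\dots,\pm(G-\Delta/2)$. We apply it to the entries of $\Phi x^*$, where $\Phi\in\mathbb R^{M\times N}$ is standard Gaussian and $x^*$ has $S$ nonzero entries. Let $\bar\Phi_\pm$ contain the rows recorded at the two extreme values. Let $\tilde\Phi$ contain the other $\tilde M$ rows, with records $\tilde y$. Liu and Wright [1] estimate $x^*$ by the formulation **LASSO∞**:

$$
\begin{aligned}
\min_x\quad&\tfrac12\|\tilde\Phi x-\tilde y\|^2+\lambda\Delta\|x\|_1\\
\text{s.t.}\quad&\|\tilde\Phi x-\tilde y\|_\infty\le\Delta/2,\qquad \bar\Phi_+x\ge(G-\Delta)\mathbf 1,\qquad \bar\Phi_-x\le(\Delta-G)\mathbf 1 .
\end{aligned}\tag{1}
$$

The constraints say that $x$ lies in the same quantization cell as $x^*$. For a fixed confidence parameter $\pi_0\in(0,1)$, they prescribe

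$$\lambda_0=\sqrt{2\log(2N/\pi_0)}\,f_{\max},$$

where $f_{\max}$ is the largest column norm of $\tilde\Phi$. They conclude that the error is $O(\Delta\sqrt{S\log N/M})$ when $S\log N=o(M)$ and few measurements saturate.

We determine the actual error of (1). Fix $B\ge2$, and fix the ratio $\|x^*\|/\Delta$ outside a finite set. For $\lambda_0\le\lambda\le cM/\sqrt S$, with high probability,

$$\|\hat x-x^*\|\asymp\Delta\,\frac{M}{\lambda^2}\log\Big(1+\frac{N\lambda^2}{M^2}\Big).\tag{2}$$

The sparsity does not appear in (2). Since $\lambda_0^2\asymp M\log N$, the error at $\lambda_0$ stays bounded away from zero whenever $M\le N^{0.99}$, even for $S=1$. Thus the conclusion of [1] fails for the quantizer described there. Section 4 locates the step responsible.

The mechanism is as follows, taking $\Delta=1$. Quantization errors have mean zero, but they are correlated with $\Phi x^*$. Changing the length of $x^*$ by $t$, in the appropriate direction, therefore lowers the least-squares term by order $Mt$. This move violates about $Mt$ constraints, each by about $t$. In fixed dimension, the constraints confine $t$ to a vanishing interval. In high dimension, coordinates outside the support can repair all the violations, using an $\ell_1$ norm of about $\sqrt{Mt^3/\log N}$. The gain is linear in $t$ and the cost is of order $t^{3/2}$, so a small move always pays. Balancing the two gives (2).

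### 1.1 Related Work

The saturation constraints in (1) come from Laska et al. [2], and Jacques et al. [3] study $\ell_p$ constraints on the residual. Reconstruction within the quantization cell goes back to work such as [4]. Jacques [5] shows, for a dithered quantizer and up to logarithms, that all vectors in the cell lie within $O(N/M)$ of the signal, and all $S$-sparse ones within $O(S/M)$. Chen and Yuan [6] attain the latter rate, up to logarithms, by projected gradient descent.

Minimizing $\|x\|_1$ over the cell is called the **L∞** model in [1]. For versions of it, Dirksen et al. [7] prove an $O(\Delta)$ bound, and Moshtaghpour et al. [8] prove an $O(M^{-1/4})$ bound and observe a $1/M$ decay numerically. Those guarantees are uniform over signals, while ours concern a fixed signal, as in [1]. Yi and Neykov [9] obtain fast rates for a related estimator under independent uniform noise.

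Without constraints, least squares applied to nonlinear Gaussian measurements estimates a multiple of the signal. This is due to Brillinger [10] and was extended to the LASSO in [11, 12]. Dithering removes the bias when the quantizer does not saturate [13]. These results give no lower bound for (1), whose constraints eventually exclude every fixed multiple of $x^*$ other than $x^*$ itself.

Our method is closest to that of Wang et al. [14] and Stojanovic et al. [15]. They use Gordon's inequality [16, 17] to analyze minimum $\ell_1$-norm interpolation and the maximum $\ell_1$-margin classifier. We follow their strategy of bounding the optimal value and then controlling all points that reach it. Overfitting near a decision boundary, and errors of order $1/\sqrt{\log(N/M)}$, both appear in [15]. That spare Gaussian columns can fit a residual cheaply is the quotient property [18]. In [14, 15] the constraints force the estimator to fit noise or to achieve a margin. Here the constraints are exactly correct, and the error is created by the least-squares term. We know of no earlier result showing that the bias survives such constraints.

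### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\hat x$ for any solution, and $h=\hat x-x^*$. The support of $x^*$ is $T$, and

$$\sigma=\|x^*\|,\qquad e=x^*/\sigma,\qquad P=I-ee^T .$$

Positive constants $c,C$ may change from line to line. They depend only on $B$, $\sigma/\Delta$, the presence of dither and the loss, as do the constants implicit in $\asymp$. For $m>0$, set

$$\psi(m)=m\log(1+N/m),\qquad \theta_m=\sqrt{2\log(1+N/m)} .$$

Then $m\theta_m^2=2\psi(m)$. The function $\psi$ is increasing, concave, subadditive and at most $N$, and $\psi(m)\ge m\log2$ for $m\le N$.

### 1.3 Organization

Section 2 places (1) in a class of formulations and defines the bias. Section 3 states the error bounds and their asymptotic constants. Section 4 compares them with [1], and Section 5 concludes. The appendix contains all proofs.

## 2 Formulation

Rescaling $x$ leaves $\lambda$ unchanged, so **we take $\Delta=1$** from now on. The thresholds of $Q$ are then the integers $\tau$ with $|\tau|\le K$, where $K=2^{B-1}-1\ge1$. Write

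$$g=\Phi e,\qquad z=\Phi x^*=\sigma g,\qquad W=\Phi P .$$

We record $y_i=Q(z_i+d_i)$. In the undithered case, which is that of [1], $d_i=0$. In the dithered case the $d_i$ are known, i.i.d. uniform on $[-\frac12,\frac12]$, and independent of $\Phi$. In both cases $W$ is independent of $(g,d)$. The saturation probability is $\chi=\mathbb P(|z_1+d_1|\ge K)$.

Let $I_i$ be the closure of $\{u:Q(u+d_i)=y_i\}$, and let $\mathcal I=\prod_iI_i$. A *loss* assigns to each representable value $y$ a convex function $\ell_y:\mathbb R\to[0,\infty)$ with Lipschitz derivative. With $L(u)=\sum_i\ell_{y_i}(u_i+d_i)$, consider

$$\min_x\ F(x):=L(\Phi x)+\lambda\|x\|_1\qquad\text{s.t.}\quad \Phi x\in\mathcal I.\tag{3}$$

LASSO∞ is the case in which $\ell_y(u)=\frac12(u-y)^2$ for unsaturated $y$, and $\ell_y=0$ for the two extreme values.

Put $\xi=\nabla L(z)$. For LASSO∞, this vector lists the unsaturated quantization errors and is zero elsewhere. The *bias* is

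$$b=-\mathbb E[g_1\xi_1].$$

**Proposition 1.**

(a) For undithered LASSO∞, $b\neq0$ for all but finitely many $\sigma>0$.

(b) For dithered LASSO∞, $b<0$ for every $\sigma>0$.

(c) Suppose there is no dither and $\ell_{-y}(u)=\ell_y(-u)$. Then either $b\ne0$ outside a discrete set of $\sigma$, or every $\ell_y$ is constant on its cell. In the latter case (3) is the L∞ model.

## 3 Analysis

The following assumption is in force throughout.

**Assumption A.** The matrix $\Phi$ has i.i.d. $\mathcal N(0,1)$ entries, $x^*$ is deterministic, $1\le S\le N/2$, and $b\ne0$.

The error is governed by the quantities

$$k=\frac{M^2}{\lambda^2},\qquad \varepsilon=\frac{\psi(k)}M=\frac M{\lambda^2}\log\Big(1+\frac{N\lambda^2}{M^2}\Big).$$

### 3.1 Estimation Error Bounds

**Theorem 1.** Suppose $\psi(S)\le cM$. With probability at least $1-C\exp(-c\psi(S))$, the following statements hold for all $\lambda\ge\theta_M\sqrt{\tilde M}$ and all solutions of LASSO∞.

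(a) $\|h\|\le C\min\{1,\ \varepsilon+\psi(S)/M\}$.

(b) If $\lambda\le cM/\sqrt S$, then

$$c\min\{1,\varepsilon\}\le\|h\|\le C\min\{1,\varepsilon\},\qquad \inf_{a\in\mathbb R}\|a\hat x-x^*\|\ge c\,\frac{\min\{1,\varepsilon\}^{3/2}}{\sqrt{\log N}} .$$

(c) If $\lambda\ge CM/\sqrt S$, $S\ge4$, and the nonzero entries of $x^*$ have equal magnitude, then $\|h\|\ge c\,\psi(S)/M$.

The failure probability is at most $CN^{-c}$. Since the bounds hold for all $\lambda$ simultaneously, $\lambda$ may depend on the data. The last inequality in (b) shows that rescaling the solution does not repair it.

Once $S$ exceeds a constant, (a) is sharp for every $\lambda$ in its range, over signals with at most $S$ nonzero entries. Parts (b) and (c) cover everything except $\lambda\asymp M/\sqrt S$. There one applies (b) to a signal whose sparsity is a small constant multiple of $S$.

### 3.2 Estimating the Constants

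Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put

$$\omega=\sigma^{-3}\sum_{|\tau|\le K}\mathbb E\big[\varphi_\sigma(\tau-d_1)\,|\tau-d_1|^3\big]>0 .$$

Let $\gamma'_1$ be an independent standard normal variable. For the LASSO∞ loss and $\varepsilon_0\in(0,\infty]$, define

$$H(t,r)=\min_{U\in I_1}\Big\{\sqrt{2\varepsilon_0}\;\mathbb E\,\ell_{y_1}(U+d_1)+\|U-z_1-tg_1-r\gamma'_1\|_{L^2}\Big\}.\tag{4}$$

The minimum is over square-integrable random variables $U$ that lie in $I_1$ almost surely, and $\infty\cdot0=0$. Lemma 6 shows that $H$ has a unique minimizer $(t(\varepsilon_0),0)$, and that $t(\varepsilon_0)$ is nonzero and has the sign of $b$.

**Theorem 2.** Consider LASSO∞ along a sequence with $B$ and $\sigma$ fixed, $N/M\to\infty$ and $\psi(S)=o(M)$. Let $\lambda>0$ be deterministic.

(a) If $\varepsilon\to0$ and $\lambda=o(M/\sqrt S)$, then

$$\Big\|h-\frac{8b|b|}{3\omega}\,\varepsilon\,e\Big\|=o_P(\varepsilon).$$

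(b) If $\varepsilon\to\varepsilon_0\in(0,\infty]$, then $\|h-t(\varepsilon_0)e\|\to0$ in probability.

Both statements remain true if the problem is solved with a random parameter $(1+o_P(1))\lambda$.

Part (b) places no lower limit on $\lambda$. In this regime, $\varepsilon\to\varepsilon_0\in[0,\infty]$ if and only if $M\log(N/M)/\lambda^2\to\varepsilon_0$. Together with Theorem 1(a), this shows that the error vanishes if and only if $\lambda^2/(M\log(N/M))\to\infty$.

**Corollary 1.** Let $N\to\infty$, $S\log N=o(M)$ and $\lambda=\lambda_0$. With probability tending to one,

$$\|h\|\asymp\frac{\log(1+N\log N/M)}{\log N}.$$

Hence $\|h\|\to0$ in probability if and only if $\liminf\log M/\log N\ge1$. If $\log M/\log N\to\nu<1$, then

$$\|h\|\to\Big|t\Big(\frac{1-\nu}{2(1-\chi)}\Big)\Big|>0$$

in probability, and $\inf_a\|a\hat x-x^*\|\ge c/\sqrt{\log N}$ with probability tending to one.

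## 4 Comparisons

**The guarantee in [1].** Take no dither, $S\le\sqrt N$ and $M=\lceil S\log^2N\rceil$, which is the sample size given as an example in [1]. Choose $\sigma$ with $b\neq0$ and $K/\sigma$ large, so that the saturation ratio is as small as required. The unsaturated errors are independent and symmetric, so Assumption 1 of [1] holds as written. Conditions (i)–(vi) there also hold. Yet by Corollary 1 the error converges to a positive constant.

The step that fails is Lemma 2 of [1], which applies Hoeffding's inequality with $\tilde\Phi$ treated as constant. That requires the errors to be centered *conditionally on $\tilde\Phi$*. For a quantizer,

$$\|\Phi^T\xi\|_\infty\ge|g^T\xi|/\|e\|_1\ge(|b|-o_P(1))M/\sqrt S.\tag{5}$$

This is much larger than $\lambda_0$ when $S\log N=o(M)$. So the hypothesis $\|\Phi^T\xi\|_\infty\le\lambda/2$ of the deterministic bounds in [1] is violated at $\lambda_0$.

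**Larger parameters.** Suppose $M\le N^\nu$ with $\nu<1$, $S\log N=o(M)$ and $\lambda\ge\lambda_0$. By Theorem 1, the rate $\sqrt{S\log N/M}$ is attained exactly when $\lambda$ has order at least $(M^3\log N/S)^{1/4}$. For $\lambda$ of order at least $M/\sqrt S$, the error is $O(\psi(S)/M)$, which is the square of that rate. The L∞ model satisfies the same bound.

The experiments in [1] at 100% confidence use $\lambda=2\|\Phi^T\xi\|_\infty$, computed from the true signal. By (5), that choice is asymptotically in the favorable range.

**The unconstrained LASSO.** In the form analyzed in [11], the LASSO estimates the direction of $x^*$ at rate $\sqrt{S\log N/M}$. By Corollary 1, LASSO∞ at $\lambda_0$ has directional error at least $c/\sqrt{\log N}$ when $M\le N^\nu$.

**Size of the effect.** For $B=2$ without dither, and with $\varphi=\varphi_1$,

$$b=\varphi(0)+\varphi(1/\sigma)-\sigma\,\mathbb P(|g_1|<1/\sigma),\qquad \omega=2\varphi(1/\sigma)/\sigma^4 .$$

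The constant $8b^2/(3\omega)$ is about $0.87$ at $\sigma=1/4$ and about $0.0096$ at $\sigma=1$. When it is small, the effect may be invisible at moderate dimensions. Our results therefore do not conflict with the simulations in [1].

## 5 Conclusion

The least-squares term makes LASSO∞ behave as if the signal had $S+M^2/\lambda^2$ nonzero entries. At the usual regularization level this number is of order $M/\log N$, and the error vanishes only with $N^{1-o(1)}$ measurements. Neither dithering nor another symmetric smooth convex loss removes the effect. Raising $\lambda$ to order $M/\sqrt S$, or deleting the loss, does. We have not treated non-Gaussian matrices, or a number of bits that grows with the dimensions.

## Appendix

We prove Theorem 1 in the following more general form.

**Theorem 3.** For any loss with $b\ne0$, the conclusions of Theorem 1 hold for (3), for all $\lambda\ge2\theta_M\|\xi\|$.

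Theorem 1 follows because $\|\xi\|\le\sqrt{\tilde M}/2$ for LASSO∞.

Below, $\gamma\in\mathbb R^N$ and $\gamma'\in\mathbb R^M$ are standard Gaussian vectors independent of everything else. Besides standard concentration, symmetrization and contraction inequalities, we use two cited results.

*Gordon's inequality* ([16]; [17, Theorem II.1(i)]). Let $\Gamma$ be a standard Gaussian matrix, $X,Y$ compact sets, $\phi$ a continuous function and $\alpha\in\mathbb R$. Then, with $\gamma,\gamma'$ of matching dimensions,

$$\mathbb P\Big(\min_{x\in X}\max_{q\in Y}\{q^T\Gamma x+\phi(x,q)\}<\alpha\Big)\le2\,\mathbb P\Big(\min_{x\in X}\max_{q\in Y}\{\|q\|\gamma^Tx+\|x\|q^T\gamma'+\phi(x,q)\}\le\alpha\Big).$$

*The convexity lemma* [19]. If random convex functions on an open convex subset of Euclidean space converge pointwise in probability to a finite function, then they converge uniformly on compact subsets, in probability.

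In the lemmas, $h$ denotes an arbitrary vector. Since $h$ and $Ph$ agree outside $T$,

$$\|x^*+h\|_1-\|x^*\|_1\ge\max\{\|h\|_1,\|Ph\|_1\}-2\sqrt S\|h\|.\tag{6}$$

The assumptions on the loss give $|\xi_i|\le C(1+|g_i|)$ and

$$0\le L(z+w)-L(z)-\xi^Tw\le C\|w\|^2.\tag{7}$$

By Bernstein's inequality, with probability at least $1-Ce^{-cM}$,

$$\|g\|\le2\sqrt M,\qquad|g^T\xi+bM|\le|b|M/8.\tag{8}$$

On this event, $c\sqrt M\le\|\xi\|\le C\sqrt M$ and $L(z)\le CM$.

Let $\zeta_m$ be the distance from $\gamma$ to the cube $[-\theta_m,\theta_m]^N$. Since $\mathbb E(|\gamma_1|-\theta)_+^2\le e^{-\theta^2/2}$,

$$|\gamma^Th|\le\theta_m\|h\|_1+\zeta_m\|h\|,\qquad\mathbb E\zeta_m^2\le m.\tag{9}$$

**Lemma 1.** Let $W'$ consist of $n$ fixed rows of $W$, let $q\in\mathbb R^n$ be a fixed unit vector, and put $\|h\|_{[m]}=\theta_m\|h\|_1+3\sqrt m\|h\|$. With probability at least $1-4e^{-m/2}$, for all $h$,

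$$|q^TW'h|\le\|h\|_{[m]},\qquad\sum_i\big((W'h)_i\big)_+\ge\frac{n\|Ph\|}{\sqrt{2\pi}}-5\sqrt n\,\|h\|_{[m]} .$$

*Proof.* The vector $W'^Tq$ is distributed as $\gamma-(e^T\gamma)e$. With probability at least $1-3e^{-m/2}$ we have $\zeta_m\le2\sqrt m$ and $|e^T\gamma|\le\sqrt m$. Then (9) gives the first claim.

Let $\mathcal K$ be the unit ball of $\|\cdot\|_{[m]}$. By Jensen's inequality and (9), $\mathbb E\sup_{\mathcal K}\gamma^TPh\le\mathbb E\sup_{\mathcal K}\gamma^Th\le2$. Symmetrization and contraction show that

$$\sup_{h\in\mathcal K}\Big\{\frac{n\|Ph\|}{\sqrt{2\pi}}-\sum_i\big((W'h)_i\big)_+\Big\}$$

has mean at most $4\sqrt n$. It is a $\sqrt{n/m}$-Lipschitz function of the Gaussian entries, so it exceeds $5\sqrt n$ with probability at most $e^{-m/2}$. Homogeneity gives the second claim. ∎

Inequality (9) is the usual Gaussian width estimate [20]. The second half of the proof follows the small-ball method [21].

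**Lemma 2.** There is a constant $C_1\ge1$ with the following property. For $0<n_0\le M$, with probability at least $1-Ce^{-cn_0}$, every feasible point $x^*+h$ and every $n\in[n_0,M]$ satisfy

$$\|h\|\le C_1\Big(\frac nM+\frac{\theta_n}{\sqrt n}\min\{\|h\|_1,\|Ph\|_1\}\Big).$$

*Proof.* First fix $n\le M/4$ and put $\eta=n/M$. Let

$$A_+=\{i:1-\eta\le z_i+d_i<1\},\qquad A_-=\{i:1<z_i+d_i\le1+\eta\}.$$

The density of $z_1+d_1$ is bounded below on $[3/4,5/4]$. So $|A_\pm|\ge cn$ with probability at least $1-2e^{-cn}$. On both sets, $g_i\ge1/(4\sigma)$. Condition on $(g,d)$, and apply Lemma 1 to each set of rows, with $q$ constant and $m=an$ for a small constant $a$.

Let $t=e^Th$. If $t\ge0$, feasibility gives $tg_i+(Wh)_i\le\eta$ for $i\in A_+$. In particular $((Wh)_i)_+\le\eta$ there, so the second claim of Lemma 1 bounds $\|Ph\|$. Summing the constraints and using the first claim bounds $t$. If $t<0$, argue in the same way with $-h$ and $A_-$. Since $Wh=WPh$, we may use either $h$ or $Ph$ in Lemma 1. This gives

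$$\|h\|\le|t|+\|Ph\|\le C\eta+Cn^{-1/2}\min\{\|h\|_{[an]},\|Ph\|_{[an]}\}.$$

For small $a$, the Euclidean part of the last term is absorbed on the left. As $\theta_{an}^2\le\theta_n^2/a$, the claim follows for this $n$.

Finally, take a union bound over the values $M2^{-j}\ge n_0/8$ with $j\ge2$. For a general $n$, use such a value in $(n/8,n/4]$. ∎

The next lemma measures how much a small move violates the constraints. Put

$$V(t,r)=\operatorname{dist}(z+tg+r\gamma',\mathcal I),\qquad D(t,r)=\frac13\sum_{|\tau|\le K}\mathbb E\Big[\varphi_\sigma(\tau-d_1)\Big|\frac{t(\tau-d_1)}\sigma+r\gamma'_1\Big|^3\Big].$$

**Lemma 3.** (a) If $|t|,|r|\le\eta\le\sigma/2$, then $\mathbb EV(t,r)^2\le CM\eta^3$. Moreover $V(t,r)^2\le CM\eta^3$ with probability at least $1-e^{-M\eta}$.

(b) If $\eta\to0$ and $M\eta\to\infty$, then $V(\eta t,\eta r)^2/(M\eta^3)\to D(t,r)$ in probability, uniformly on compact sets.

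*Proof.* (a) Let $\delta_i$ be the distance from $z_i+d_i$ to the nearest threshold. It has a bounded density and is independent of $\gamma_i'$. Also $|g_i|\le(K+1+\delta_i)/\sigma$. Write $V(t,r)^2=\eta^2\sum_iX_i$, with one term for each coordinate. Then

$$X_i\le\big(|g_i|+|\gamma'_i|-\delta_i/\eta\big)_+^2\le\big(C+|\gamma'_i|-\delta_i/(2\eta)\big)_+^2.\tag{10}$$

Conditioning on $\gamma'_i$ gives $\mathbb Ee^{X_i/8}\le1+C\eta$. The bound on the mean follows, and Chernoff's inequality gives the tail bound.

(b) Fix $t,r$ and condition on $d_1,\gamma'_1$. Near a threshold $\tau$, substitute $z_1+d_1=\tau-\eta w$, and put $a=t(\tau-d_1)/\sigma+r\gamma'_1$. The violation divided by $\eta$ tends to $(a-w)_+$ for $w>0$, and to $(w-a)_+$ for $w<0$. The square of this limit has integral $|a|^3/3$ over $w$.

A bound of the form (10) justifies dominated convergence, so the mean of the normalized sum tends to $D(t,r)$. The same bound shows that its variance is $O(1/(M\eta))$. The convexity lemma gives uniformity. ∎

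For an integer $1\le m\le N-S$, let $\Sigma_m$ be $m^{-1/2}$ times the sum of the $m$ largest values of $|\gamma_j|$, $j\notin T$. This is a 1-Lipschitz function of $\gamma$. Split $T^c$ into $m$ nearly equal blocks and take the maximum in each. The standard estimates for Gaussian maxima, with concentration, give

$$\mathbb P\big(\Sigma_m\ge c\sqrt{\psi(m)}\big)\ge1-e^{-c\psi(m)},\qquad\Sigma_m\ge(1-o_P(1))\,\theta_m\sqrt m\quad\text{if }N/m\to\infty.\tag{11}$$

**Lemma 4.** Let $\mathcal C\subset\mathbb R^M$ be a compact convex set determined by $(g,d)$, and let $\rho>0$. With probability at least

$$1-2\,\mathbb P\big(\rho\Sigma_m\le\operatorname{dist}(\rho\gamma',\mathcal C)\big),$$

there is a vector $v$ supported on $T^c$ with $\|v\|_1\le\rho\sqrt m$ and $\Phi v\in\mathcal C$.

*Proof.* Condition on $(g,d)$, which is independent of the columns outside $T$. If $\mathcal C$ is empty, the distance is infinite and there is nothing to prove. Let $\mathcal V$ be the set of vectors supported on $T^c$ with exactly $m$ nonzero entries, each equal to $\pm\rho/\sqrt m$. If $\Phi(\operatorname{conv}\mathcal V)$ misses $\mathcal C$, strict separation gives

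$$\min_{\|q\|=1}\max_{v\in\mathcal V}\Big\{q^T\Phi v-\min_{w\in\mathcal C}q^Tw\Big\}<0 .$$

Apply Gordon's inequality to the transposed matrix. The auxiliary value is

$$\rho\Sigma_m+\min_{\|q\|=1}\max_{w\in\mathcal C}q^T(\rho\gamma'-w)\ge\rho\Sigma_m-\operatorname{dist}(\rho\gamma',\mathcal C).\qquad∎$$

**Lemma 5.** There is a constant $c_0\in(0,\sigma/2]$ with the following property. Let $1\le m\le N-S$ be an integer, $\eta=c_0\min\{1,\psi(m)/M\}$ and $t=\pm\eta$. With probability at least $1-Ce^{-cM\eta}$, there is a feasible point $x=x^*+te+v$ with

$$\|v\|_1\le\eta\sqrt m,\qquad L(\Phi x)\le L(z)-bMt+|b|M\eta/2 .$$

*Proof.* Let $\mathcal C$ be the set of $w$ such that

$$z+tg+w\in\mathcal I,\qquad\|w\|\le3\eta\sqrt M,\qquad L(z+tg+w)\le L(z)-bMt+|b|M\eta/2 .$$

Let $w$ be the projection of $\eta\gamma'$ onto $\mathcal I-z-tg$. With the stated probability, (8) holds, $\|\gamma'\|\le2\sqrt M$, $\xi^T\gamma'\le|b|M/8$, and, by Lemma 3(a), $\|w-\eta\gamma'\|\le C\eta\sqrt{M\eta}$.

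For small $c_0$, these bounds give $\|w\|\le3\eta\sqrt M$. By (7) they also give

$$L(z+tg+w)-L(z)\le-bMt+|b|M\eta/4+CM\eta^{3/2}.$$

So $w\in\mathcal C$ when $c_0$ is small. Hence $\operatorname{dist}(\eta\gamma',\mathcal C)\le C\eta\sqrt{c_0\psi(m)}$. By (11), this is less than $\eta\Sigma_m$ with the stated probability, again for small $c_0$. Apply Lemma 4 with $\rho=\eta$. ∎

### Proof of Theorem 3

We work on the intersection of the following events:

- the event (8);
- the event of Lemma 1, applied conditionally on $(g,d)$ to all rows, with $q=\xi/\|\xi\|$ and $m=M$;
- the event of Lemma 2, with $n_0$ a small constant multiple of $\psi(S)$;
- the events of Lemma 5 for both signs, for all $m=2^jS\le N-S$ with $j\ge0$, and for $m=\lfloor S/4\rfloor$ if $S\ge4$.

None of them involves $\lambda$. There are $O(\log N)$ of them and $\psi(S)\ge\log N$, so the intersection has the required probability.

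By (6), (7), Lemma 1 and $\lambda\ge2\theta_M\|\xi\|$,

$$F(\hat x)-F(x^*)\ge\tfrac\lambda2\|h\|_1-(CM+2\lambda\sqrt S)\|h\|.\tag{12}$$

The left side is nonpositive, and $\|h\|_1\le\sqrt N\|h\|$ always. So, with $s=\min\{k+S,N\}$,

$$\|h\|_1\le C\sqrt s\,\|h\|.\tag{13}$$

*Part (a).* Let $n=C_2\psi(s)$, with $C_2$ a large constant. Then $n\ge s$, so $\theta_n^2s/n\le2/C_2$. If $n\le M$, Lemma 2 and (13) give

$$\|h\|\le2C_1n/M\le C\min\{1,\varepsilon+\psi(S)/M\}.$$

If $n>M$, it suffices to show $\|h\|\le C$. From $F(\hat x)\le F(x^*)$, $L\ge0$ and (6), we get $\|h\|_1\le CM/\lambda+2\sqrt S\|h\|$. Lemma 2 with $n=M$ then gives

$$\|h\|\le C_1\Big(1+C\theta_M\sqrt M/\lambda+2\theta_M\sqrt{S/M}\,\|h\|\Big).$$

Here $\lambda\ge c\theta_M\sqrt M$, and $\theta_M^2S/M\le2\psi(S)/M$ is small. So $\|h\|\le C$.

For the L∞ model, (6) gives (13) with $s=S$ directly. The same argument then yields $\|h\|\le C\psi(S)/M$.

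*Part (b).* The condition on $\lambda$ ensures $S\le\min\{k,b^2k/64\}$. The upper bound then follows from (a).

Put $\bar\varepsilon=\min\{1,\varepsilon\}$. Let $m$ be the largest number $2^jS$ not exceeding $\min\{b^2k/64,N-S\}$. Then $\psi(m)\ge c\psi(k)$, so the value $\eta$ in Lemma 5 is at least $c\bar\varepsilon$. Take $t=\eta\operatorname{sign}b$. The point $x$ given by Lemma 5 has $\|x\|_1\le\|x^*\|_1+2\eta\sqrt m$. Therefore

$$F(\hat x)-F(x^*)\le-|b|M\eta/2+2\lambda\eta\sqrt m\le-|b|M\eta/4 .$$

By (12), the left side is at least $-CM\|h\|$. Hence $\|h\|\ge c_1\bar\varepsilon$ for a constant $c_1\le1$.

Next apply Lemma 2 with $n=c_1\bar\varepsilon M/(2C_1)$, which is at least $n_0$. Since $\theta_n^2\le C\log N$, we obtain

$$\|Ph\|_1\ge c\,\bar\varepsilon^{3/2}\sqrt{M/\log N}.$$

The vector $\hat x$ minimizes $\|x\|_1$ subject to $\Phi x=\Phi\hat x$. By linear programming duality, some $q\in\mathbb R^M$ satisfies $(\Phi^Tq)_j=\pm1$ on the support of $\hat x$. Almost surely, no $M+1$ columns admit such a vector. Thus $Ph$ has at most $M+S\le2M$ nonzero entries, and $\|Ph\|\ge c\bar\varepsilon^{3/2}/\sqrt{\log N}$. Finally, $\inf_a\|a\hat x-x^*\|=\sigma\|Ph\|/\|\hat x\|$, and $\|\hat x\|\le C$ by (a).

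*Part (c).* Use Lemma 5 with $m=\lfloor S/4\rfloor$ and $t=-\eta$. Here $\eta\ge c\psi(S)/M$. Since $\|e\|_1=\sqrt S$ and $\eta\le\sigma$, the resulting point has $\|x\|_1\le\|x^*\|_1-\eta\sqrt S/2$. For $\lambda\sqrt S\ge6|b|M$,

$$F(\hat x)-F(x^*)\le\tfrac32|b|M\eta-\tfrac12\lambda\eta\sqrt S\le-\tfrac14\lambda\eta\sqrt S .$$

By (12), the left side is at least $-C\lambda\sqrt S\|h\|$. Hence $\|h\|\ge c\eta$. ∎

### Asymptotic Estimates of the Estimation Error

From here until the last subsection, the loss is that of LASSO∞. We write $f(U)=\ell_{y_1}(U+d_1)$.

**Lemma 6.** The function $H$ in (4) has a unique minimizer on $\mathbb R^2$. It has the form $(t(\varepsilon_0),0)$ with $b\,t(\varepsilon_0)>0$. The corresponding $U$ is a function of $(g_1,d_1)$.

*Proof.* Let $A$ be the event that the first measurement is unsaturated. By Jensen's inequality, we may take $U$ to be a function of $(g_1,d_1,\gamma_1')$. The objective in (4) is convex and lower semicontinuous in $(t,r,U)$. It is coercive, because $U$ is bounded on $A$ and $g_1,\gamma_1'$ are linearly independent on $A$. So a minimizer exists.

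Any two minimizers have the same $U$ on $A$. This follows from strict convexity of $f$ there, or from $f(U)=0$ when $\varepsilon_0=\infty$. Their residuals $U-z_1-tg_1-r\gamma'_1$ therefore have equal norms. The residuals must then be equal, since otherwise the midpoint would be better. Restricting to $A$ shows that the two pairs $(t,r)$ agree.

The symmetry $\gamma'_1\mapsto-\gamma'_1$ now gives $r=0$. Conditioning on $(g_1,d_1)$ gives the last claim.

By convexity, it remains to show that $H(t,0)<H(0,0)$ for small $t$ with $bt>0$. We have

$$\mathbb Ef(U)\ge\tfrac12\big(\|\xi_1\|_{L^2}-\|U-z_1\|_{L^2}\big)_+^2 .$$

So $H(0,0)$ is attained at $U_0=z_1-\mu\xi_1$ for some $\mu\in[0,1]$. Let $U_t$ be the projection of $z_1+tg_1$ onto $I_1$. By Lemma 3(a), $\|U_t-z_1-tg_1\|_{L^2}=O(|t|^{3/2})$.

If $\mu=0$, then $\varepsilon_0<\infty$, and we take $U=U_t$. Its expected loss is $\mathbb Ef(z_1)-bt+O(|t|^{3/2})$, so the objective decreases.

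If $\mu>0$, take $U=U_0$ on $A$ and $U=U_t$ elsewhere. The loss is unchanged. The squared residual norm is $\mu^2\mathbb E\xi_1^2-2\mu bt+O(t^2)$, so the objective decreases again. ∎

**Lemma 7.** Fix $\mu\ge0$, $R,m>0$ and $\kappa,\alpha\in\mathbb R$. Put

$$\Lambda(a)=\min_{u\in\mathcal I}\{\mu L(u)+R\|u-a\|\}.$$

For every compact set $Z\subset\mathbb R\times[0,\infty)$,

$$
\begin{aligned}
&\mathbb P\Big(\min_{h:\,(e^Th,\|Ph\|)\in Z}\big\{\kappa\, e^Th+\Lambda(z+\Phi h)+R\theta_m\|Ph\|_1\big\}<\alpha\Big)\\
&\qquad\le2\,\mathbb P\Big(\min_{(t,r)\in Z}\big\{\kappa t+\Lambda(z+tg+r\gamma')-Rr\zeta_m\big\}\le\alpha\Big).
\end{aligned}
$$

*Proof.* Condition on $(g,d)$, and represent $W$ as $\Gamma P$ with $\Gamma$ standard Gaussian. By Fenchel duality,

$$\Lambda(a)=\max_{\|q\|\le R}\{q^Ta-\Lambda^\circ(q)\},\qquad\Lambda^\circ(q)=\sup_{u\in\mathcal I}\{q^Tu-\mu L(u)\}.$$

The function $\Lambda^\circ$ is separable. It is finite and continuous in each unsaturated coordinate. In each saturated coordinate it is linear on a closed half-line and infinite elsewhere. So the maximum is that of a continuous function over a compact set.

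Apply Gordon's inequality in the variable $x=Ph+\delta(e^Th)e$, which determines $h$, and let $\delta\downarrow0$. With $t=e^Th$ and $r=\|Ph\|$, this replaces $q^TWh$ by $\|q\|\gamma^TPh+rq^T\gamma'$. By (9),

$$\|q\|\gamma^TPh\ge-R\theta_m\|Ph\|_1-Rr\zeta_m .$$

Maximizing the remaining terms over $q$ gives $\Lambda(z+tg+r\gamma')$. ∎

**Proof of Theorem 2.** Put $\varrho=M\log(N/M)/\lambda^2$. For given dimensions, $\varepsilon$ is increasing in $\varrho$. For fixed $\varrho\in(0,\infty)$, it tends to $\varrho$ as $N/M\to\infty$. Hence $\varepsilon$ and $\varrho$ have the same limits in $[0,\infty]$, as stated in Section 3.2.

In each part we bound the optimal value from above using Lemma 4. We then use Lemma 7 to exclude points away from the claimed limit.

*Part (a).* The hypotheses imply $k\to\infty$, $N/k\to\infty$, $M\varepsilon\to\infty$ and $\lambda/(\theta_M\sqrt M)\to\infty$. By Theorem 1 and (13), with probability tending to one,

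$$\|h\|\le C\varepsilon,\qquad\|h\|_1\le C\sqrt k\,\varepsilon.\tag{14}$$

Put

$$J(x)=\frac{F(x)-F(x^*)}{M\varepsilon},\qquad R=(2M\varepsilon^3)^{-1/2},\qquad H_0(t,r)=-bt+\sqrt{D(t,r)/2}.$$

Note that $R\theta_k=\lambda/(M\varepsilon)$. By strict convexity, $D(t,r)>D(t,0)=\omega|t|^3/3$ for $r\ne0$. So $H_0$ has the unique minimizer $(t_*,0)$, where $t_*=8b|b|/(3\omega)$.

For the upper bound, fix $r>0$. Define $a>0$ by $r\sqrt a=\sqrt{D(t_*,r)/2}+r$. Take $\rho=r\varepsilon$, $m=\lceil ak\rceil$ and

$$\mathcal C=\{w:\ z+\varepsilon t_*g+w\in\mathcal I,\ \ \|w\|\le3\rho\sqrt M,\ \ \xi^Tw\le rM\varepsilon\}.$$

Let $w$ be the projection of $\rho\gamma'$ onto $\mathcal I-z-\varepsilon t_*g$. By Lemma 3(b), $R\|w-\rho\gamma'\|\to\sqrt{D(t_*,r)/2}$ in probability. Hence $\|w\|=(1+o_P(1))\rho\sqrt M$ and $\xi^Tw=o_P(M\varepsilon)$, so $w\in\mathcal C$ with probability tending to one.

By (11), $R\rho\Sigma_m\ge r\sqrt a-o_P(1)$. Lemma 4 therefore provides a feasible point $x=x^*+\varepsilon t_*e+v$ with $\Phi v\in\mathcal C$ and $\lambda\|v\|_1/(M\varepsilon)\le r\sqrt a+o(1)$. By (7) and $\lambda\sqrt S=o(M)$, we have $J(x)\le H_0(t_*,r)+2r+o_P(1)$. Since $r$ is arbitrary,

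$$J(\hat x)\le H_0(t_*,0)+o_P(1).\tag{15}$$

For the lower bound, Lemma 1 with $m=k$ and (14) give $|\xi^TWh|\le CM\varepsilon^{3/2}$ with probability tending to one. So (6) and (7) yield

$$J(\hat x)\ge-b\,e^Th/\varepsilon+R\theta_k\|Ph\|_1-o_P(1).$$

Apply Lemma 7 with $\mu=0$, $\kappa=-b/\varepsilon$, $m=k$ and $Z=\varepsilon Z_\delta$, where

$$Z_\delta=\{(t,r):\ r\ge0,\ \ t^2+r^2\le C^2,\ \ (t-t_*)^2+r^2\ge\delta^2\}.$$

Here $\Lambda$ vanishes on $\mathcal I$. Also $R\varepsilon\zeta_k=O_P(1/\theta_k)=o_P(1)$. By Lemma 3(b), the auxiliary minimum converges in probability to $\min_{Z_\delta}H_0$, which exceeds $H_0(t_*,0)$. In view of (15), the probability that $(e^Th,\|Ph\|)\in\varepsilon Z_\delta$ tends to zero for every $\delta>0$. With (14), this proves (a).

*Part (b).* Now put $m=M/\log(N/M)$ and $R=M^{-1/2}$. Then $\theta_m\sim\theta_M\to\infty$ and $\theta_m\sqrt{S/M}\to0$. Also $\beta:=\theta_m\sqrt M/\lambda\to\sqrt{2\varepsilon_0}$. Minimizing $F$ is the same as minimizing

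$$J(x)=\beta L(\Phi x)/M+R\theta_m(\|x\|_1-\|x^*\|_1).$$

Let $t_*=t(\varepsilon_0)$ and $U$ be as in Lemma 6. Put $u_i=U(g_i,d_i)$, $w=u-z-t_*g$, and $w_*=\|w_1\|_{L^2}$.

For $\delta>0$, apply Lemma 4 with $\mathcal C=\{w\}$, with $M$ in place of $m$, and with $\rho=(w_*+\delta)/\theta_M$. We have

$$\|\rho\gamma'-w\|=(w_*+o_P(1))\sqrt M,\qquad\rho\Sigma_M\ge(w_*+\delta-o_P(1))\sqrt M .$$

So, with probability tending to one, some $x=x^*+t_*e+v$ has $\Phi x=u$ and $\|v\|_1\le\rho\sqrt M$. When $\varepsilon_0=\infty$, $L(u)=0$ exactly. In all cases the law of large numbers, with $\delta\downarrow0$, gives

$$J(\hat x)\le H(t_*,0)+o_P(1).\tag{16}$$

By (6) and (16), $R\theta_M\|h\|_1\le C+o(1)\|h\|$ with probability tending to one. Lemma 2 with $n=M$ then gives $\|h\|\le C$. Taking $\mu=\beta/M$ in the definition of $\Lambda$, we obtain

$$J(\hat x)\ge\Lambda(z+\Phi h)+R\theta_m\|Ph\|_1-o_P(1).\tag{17}$$

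We claim that $\Lambda(z+tg+r\gamma')\to H(t,r)$ in probability, uniformly on compact sets. The identity $a=\inf_{\alpha>0}\{a^2/(2\alpha)+\alpha/2\}$, valid for $a\ge0$, gives $\Lambda(z+tg+r\gamma')=\inf_\alpha M^{-1}\sum_iE_i$, where

$$E_i=\frac\alpha2+\min_{u\in I_i}\Big\{\beta\,\ell_{y_i}(u+d_i)+\frac{(u-z_i-tg_i-r\gamma'_i)^2}{2\alpha}\Big\}.$$

In the same way, $H(t,r)=\inf_\alpha\mathbb EE_1$ with $\beta$ replaced by $\sqrt{2\varepsilon_0}$.

Each $E_i$ is convex in $(t,r,\alpha)$, and is monotone and continuous in $\beta\in(0,\infty]$. It is at most $\alpha/2+(1+|tg_i|+|r\gamma'_i|)^2/(2\alpha)$. The law of large numbers and monotonicity in $\beta$ give pointwise convergence of the averages. The convexity lemma makes this uniform on compact sets of $(t,r,\alpha)$ with $\alpha>0$.

Finally, $E_i-\alpha/2$ is nonnegative and nonincreasing in $\alpha$. So for small $\delta$, restricting $\alpha$ to $[\delta,1/\delta]$ changes either infimum by at most $\delta/2$, with probability tending to one. This proves the claim.

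Apply Lemma 7 with $\kappa=0$ and $Z=Z_\delta$, defined with the present $t_*$. Here $R\zeta_m=o_P(1)$, because $m=o(M)$. The auxiliary minimum converges to $\min_{Z_\delta}H$, which exceeds $H(t_*,0)$. Together with (16) and (17), this proves (b).

*Random parameters.* Suppose the problem is solved with $(1+o_P(1))\lambda$. The bounds (14) still hold, because Theorem 3 is uniform in $\lambda$. The bound $\|h\|\le C$ in part (b) still holds, because it uses only the constructed point and $L\ge0$. Both terms of $J$ are then $O_P(1)$ at $\hat x$ and at the constructed point. Changing their relative weight by a factor $1+o_P(1)$ therefore preserves (15) and (16). The rest of the proof is unchanged. ∎

### Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Let $\tilde g$ be the unsaturated part of $g$. Conditionally on $(g,d)$, column $j$ of $\tilde\Phi$ is $e_j\tilde g$ plus a vector of independent $\mathcal N(0,1-e_j^2)$ entries. Uniformly in $j$, its squared norm is

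$$e_j^2\|\tilde g\|^2+(1-e_j^2)\tilde M+O_P(\sqrt{M\log N}).$$

The conditional probability of being unsaturated is nonincreasing in $|g_i|$. Hence $\|\tilde g\|^2\le(1-\chi+o_P(1))M$. Since $e_j=0$ outside $T$, it follows that $f_{\max}^2=(1-\chi+o_P(1))M$. Therefore

$$\lambda_0^2=(2(1-\chi)+o_P(1))M\log N,\qquad\varepsilon=(1+o_P(1))\,\frac{\log\big(1+2(1-\chi)N\log N/M\big)}{2(1-\chi)\log N}.$$

The squared norms of the columns outside $T$ are at least $N/2$ conditionally independent chi-squared variables with $\tilde M$ degrees of freedom. So $f_{\max}^2\ge\tilde M$ with probability tending to one, and then $\lambda_0\ge\theta_M\sqrt{\tilde M}$. Also $\lambda_0=o_P(M/\sqrt S)$, and $\varepsilon$ is bounded. Theorem 1(b) now gives the order of the error and the bound after rescaling.

If $\log M/\log N\to\nu<1$, then $N/M\to\infty$ and $\varepsilon\to(1-\nu)/(2(1-\chi))$. Theorem 2(b) gives the limit. ∎

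**Proof of Proposition 1.** (a) The bias is a positive multiple of

$$\int_0^Ku\,(Q(u)-u)\,e^{-au^2}\,du,\qquad a=\frac1{2\sigma^2}.$$

This is an entire function of $a$. At $a=0$ it equals $-K/12$, since each cell contributes $-1/12$. It is positive for all large $a$, because $u(Q(u)-u)>0$ on $(0,\frac12)$. So it has finitely many zeros in $[0,\infty)$.

(b) The rounding error integrates to zero over every unit interval inside $[-K,K]$. Integrating over the dither gives

$$\mathbb E[\xi_1\mid z_1]=\tfrac12\operatorname{sign}(z_1)\big(\tfrac14-(|z_1|-K)^2\big)_+ .$$

Hence $\mathbb E[g_1\xi_1]>0$.

(c) The function $\xi(u)=\ell'_{Q(u)}(u)$ is odd away from the thresholds, and grows at most linearly. So $b$ is a negative multiple of $\int_0^\infty u\,\xi(u)e^{-au^2}du$, which is analytic for $a>0$. If its zeros accumulate in $(0,\infty)$, it vanishes identically. Uniqueness of the Laplace transform then gives $\xi=0$ almost everywhere. So each $\ell_y$ is constant on its cell, and $L$ is constant on $\mathcal I$. ∎
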